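# Low-Rank Spatial Decomposition of Planar Power Networks, with Approximation Schemes for Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit commitment with alternating current optimal power flow (UC-ACOPF) is solved at industry scale by decomposition heuristics that carry no global guarantee. In this work, we construct a spatial decomposition that does carry one. We prove that every planar network with polynomially bounded admittance ratios splits into regions that exchange only polylogarithmically many numbers, at an arbitrarily small relative error in electrical energy. For a fixed number of periods and polynomially bounded data, this yields deterministic quasi-polynomial algorithms. Given a budget $E$ on the network energy, a loss-like quantity, they return device-feasible schedules whose utility is at least the global optimum under that budget. In the AC model, the branch equations and voltage limits hold exactly, while power balance and line limits hold up to an error $\varepsilon E$ measured on the same energy scale. In the DC model, the system imbalance is negligible and overloads obey the same energy bound. This extends to every single-line outage when each outaged line has a bypass of comparable reactance. Without line limits, we obtain a $(1+\varepsilon)$-approximation of cost plus losses in the DC model. Under standard complexity assumptions, the overload bound cannot be made line-by-line, and planarity cannot be dropped.

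## 1 Introduction

Unit commitment decides which generators run and how much they produce. Once the transmission grid is modeled with AC power flow, the problem combines discrete decisions at the devices with nonconvex equations on the network. Even single-period AC feasibility is strongly NP-hard (Bienstock and Verma 2019), and it remains NP-hard on trees (Lehmann et al. 2016).

Nevertheless, Brun et al. (2025) solve instances with about 8,000 buses to an average gap of 1.33%. They copy variables and separate the device decisions by bus and the power flow by period. The network itself stays in one piece. Their convergence theorem yields only a partial optimum, and it assumes that the network subproblems are solved globally. This raises a basic question: can the network also be decomposed, with so little coupling between the pieces that a global search becomes possible?

The obstacle is the size of the interface. Transmission grids are close to planar, but separating a planar network with $n$ buses may require $\sqrt n$ boundary buses. Each carries its own voltage and power exchange. These quantities cannot simply be discarded, since Kirchhoff's laws transmit their effect over long distances. We show that polylogarithmically many weighted averages of them suffice.

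### 1.1 Literature Review

Approximation schemes with global guarantees are known for trees (Dvijotham et al. 2017) and for radial networks with discrete demands (Khonji et al. 2017). The closest result is due to Bienstock and Muñoz (2018), whose scheme covers mixed-integer ACOPF with a tolerance on each constraint. Its cost is exponential in the treewidth, and hence in $\sqrt n$ on planar networks. Regional decompositions such as that of Sun and Sun (2021) scale well but converge to stationary points.

For planar graphs, Baker's (1994) technique deletes a small part of the graph. In a power network, this leaves the angle differences across the deleted lines uncontrolled. Cohen-Addad et al. (2023) embed planar *shortest-path metrics* into graphs of polylogarithmic treewidth with expected distortion $1+\varepsilon$. Our separator theorem is an electrical counterpart, in which potentials and flows must be approximated across the same cut and in a quadratic norm. From their work we borrow the random choice among nearly disjoint separators and the use of a treewidth bound of Demaine et al. (2005). Deforming a metric to obtain spectral information follows Biswal et al. (2010). Building a distribution of decompositions by reweighting follows Räcke (2008).

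Low-dimensional interface spaces are also standard for elliptic equations (Bebendorf and Hackbusch 2003, Babuška and Lipton 2011, Spillane et al. 2014), and our cutoff and Caccioppoli arguments come from that tradition. In those works, the dimension depends on the geometry and the coefficients, or is determined by a local eigenvalue computation. To our knowledge, no polylogarithmic bound was known for general weighted planar graphs.

### 1.2 Contributions

For planar networks with polynomially bounded data, our contributions are as follows:

1. We prove a separator theorem in which the interface has polylogarithmic rank and the expected relative error in energy is arbitrarily small (Theorem 1);
2. We derive a quasi-polynomial algorithm for UC-ACOPF with a fixed horizon. It attains at least the optimal utility under an energy budget $E$, with balance and line-limit errors of size $\varepsilon E$ (Theorem 2);
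3. We obtain a stronger guarantee for the DC model, including single-line outages under a bypass condition (Theorem 3), and a multiplicative scheme for cost plus losses when there are no line limits (Corollary 1); and
4. We show that a line-by-line guarantee is NP-hard on planar networks and that the multiplicative guarantee is NP-hard on general networks (Proposition 4).

The algorithms need no strictly feasible point, no price on imbalance, and no exactness of a convex relaxation. Their running time is exponential in the horizon and has a large polylogarithmic exponent, so the results concern complexity rather than computation.

Section 2 defines the models. Section 3 states the separator theorem, and Section 4 builds a decomposed model from it. Sections 5 and 6 give the guarantees and their limits, and Section 7 concludes. Proofs appear in the appendix.

## 2 The UC-ACOPF Model

We use the device and branch models of Brun et al. (2025), with power balance and line limits written as constraints. We omit zonal reserves and DC lines, and we treat contingencies only in the DC model. The horizon has $T$ periods. We write $[\cdot]^+:=\max\{\cdot,0\}$, use $|\cdot|$ for the Euclidean norm, and identify $\mathbb C$ with $\mathbb R^2$.

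### 2.1 Device Unit Commitment

Each device is located at a bus and selects a schedule, which determines its utility and its injections in all periods. Once its $T$ on/off decisions are fixed, its schedules, injections, and utility are described by a linear program. This covers ramping, minimum uptime and downtime, startup trajectories, energy limits, and price-sensitive load. The vector $s_i$ collects the net injections at bus $i$.

### 2.2 Alternating Current Power Flow

Bus $i$ has the *potential* $\xi_i:=(v_{it},\theta_{it})_{t\le T}$, where $v_{it}\in[v_i^{\min},v_i^{\max}]$. A branch $e$ from $i$ to $i'$ has series admittance $y_e$ and shunt admittances $y_{ei},y_{ei'}$. Its tap ratio $\tau_{et}$ and phase shift $\phi_{et}$ lie in given intervals. With $U:=v_{it}\exp(\mathrm i(\theta_{it}-\phi_{et}))/\tau_{et}$ and $U':=v_{i't}\exp(\mathrm i\theta_{i't})$, its terminal flows are

$$S_{eit}=\overline{y_e}\,U\,\overline{(U-U')}+\overline{y_{ei}}\,|U|^2,\qquad S_{ei't}=\overline{y_e}\,U'\,\overline{(U'-U)}+\overline{y_{ei'}}\,|U'|^2. \tag{1}$$

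We write $S_{ei}:=(S_{eit})_{t\le T}$. A switched shunt is a branch with $y_e=0$ to a dummy bus with the same voltage limits; its control is an integer multiplier of $y_{ei}$.

Maximizing over the controls, we set

$$c_e:=\max\big(|y_e|+|y_{ei}|+|y_{ei'}|\big),\qquad h_e:=T\max\big(|y_{ei}|+|y_{ei'}|+|y_e|((\tau-1)^2+\phi^2)\big).$$

The *energy* of the network is

$$\mathcal E(\xi):=\sum_e\mathcal E_e(\xi),\qquad \mathcal E_e(\xi):=c_e|\xi_i-\xi_{i'}|^2+h_e .$$

For lines without shunts or transformers and with angle differences at most $\pi$, the energy is within a constant factor of the total apparent power loss $\sum_{e,t}|S_{eit}+S_{ei't}|$.

Given ratings $\bar s_e$ and a budget $E$, the model is

$$Z^{\mathrm{AC}}(E):=\max\Big\{\text{total utility}\ :\ (1),\ \ s_i=\sum_{e\ni i}S_{ei},\ \ |S_{eit}|\le\bar s_e,\ \ \mathcal E(\xi)\le E\Big\}.$$

The budget sets the scale of our tolerances. If $E$ is at least the energy of some optimal solution, then $Z^{\mathrm{AC}}(E)$ is the usual global optimum.

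A *flow* $g$ assigns a vector $g_e$ to each branch. Its net outflow at bus $i$ is $(\operatorname{div}g)_i$, and its energy is $\|g\|^2:=\sum_e|g_e|^2/c_e$.

### 2.3 Direct Current Power Flow and Security Constraints

In the DC model, $s_i,\xi_i\in\mathbb R^T$, the weight $c_e>0$ is the susceptance, $h_e=0$, and $S_{ei}=-S_{ei'}=c_e(\xi_i-\xi_{i'})$. Let $f(s)$ be the DC flow caused by injections $s$, with any system imbalance spread evenly over the buses.

Let $\mathcal K$ be a set of branches, none of which is a bridge. After the outage of $k\in\mathcal K$, branch $e\ne k$ carries

$$f^k_e(s)=f_e(s)+F^k_e\,f_k(s),$$

where $F^k$ is the unit electrical flow between the ends of $k$ in the remaining network. We have $|F^k_e|\le1$, and $\|F^k\|^2$ is the effective reactance of this bypass. The *bypass ratio* is

$$\kappa:=\max\Big\{1,\ \max_{k\in\mathcal K}c_k\|F^k\|^2\Big\}.$$

For example, $\kappa\le3$ on a uniform square grid.

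Let $\bar s^{\,\mathrm{ctg}}_e\ge\bar s_e$ be emergency ratings. We denote by $Z^{\mathrm{DC}}(E)$ the largest utility subject to

$$\sum_i s_i=0,\qquad |f_{et}(s)|\le\bar s_e,\qquad |f^k_{et}(s)|\le\bar s_e^{\,\mathrm{ctg}}\ \ (k\in\mathcal K,\ e\neq k),\qquad \|f(s)\|^2\le E .$$

### 2.4 Assumptions

Fix an accuracy $\varepsilon\in(0,1)$.

**Assumption 1.** The data satisfy the following:

1. The network is connected, and it becomes planar after a given set of $n_0\ge0$ buses is deleted;
2. The number $\Lambda\ge3$ bounds the input length, $T$, $1/\varepsilon$, $E$, $1/E$, all $c_e$ and $1/c_e$, the ratings, the shunt steps, and the magnitudes of device injections; and
3. Voltage magnitudes and tap ratios lie in $[1/2,2]$, and phase shifts lie in $[-\pi,\pi]$.

We put $L:=\ln\Lambda$. All implied constants are absolute. The parameter $n_0$ accommodates a limited number of line crossings.

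Since $|U-U'|=O(|v_{it}-v_{i't}|+|\theta_{it}-\theta_{i't}|+|\tau_{et}-1|+|\phi_{et}|)$, both models satisfy

$$\frac{|S_{ei}|^2+|S_{ei'}|^2}{c_e}+\|S_{ei}+S_{ei'}\|_1=O(\mathcal E_e(\xi)) \tag{2}$$

for all admissible potentials and controls. After a common shift in each period, the angles of any solution with energy at most $E$ lie in $[-\Lambda^2,\Lambda^2]$. We therefore treat every coordinate of every potential as confined to an interval.

## 3 Low-Rank Separators

Let $N$ be a connected planar multigraph with $2\le m\le\Lambda$ edges and weights $c_e\in[1/\Lambda,\Lambda]$. For a function $u$ on its vertices, let $\nabla_eu$ be the difference across $e$ and let $D(u):=\sum_ec_e(\nabla_eu)^2$. Call a vertex set *small* if its degrees sum to at most $m/2$. Let $\partial A$ be the set of edges with exactly one end in $A$, and denote that end of $e$ by $A(e)$.

Theorem 1 is the main structural result. It states that, once a few averages $\langle Q_a,u\rangle$ are known, the network can be cut at almost no cost in energy.

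**Theorem 1.** *Let $\Lambda^{-O(1)}\le\delta<1$. In time $\Lambda^{O(1)}$, one can compute*

- *a nonempty vertex set $X$;*
- *probability vectors $Q_1,\dots,Q_\omega$ on the vertices, including the point masses on $X$, with $\omega=O(L^{12}/\delta^2)$;*
- *a number $1\le M\le\Lambda^{O(1)}$; and*
- *a distribution with $\Lambda^{O(1)}$ outcomes $(A,\chi,\mu)$, where $A$ is a vertex set, $\chi$ is a $[0,1]$-valued function equal to $1$ on $A$, and $\mu_e>0$ for $e\in\partial A$.*

*With $D^+(u):=D(u)+M\sum_a\langle Q_a,u\rangle^2$, these objects satisfy:*

1. *The set $A$ and every component of $N-X-A$ are small;*
2. *$\Pr[\chi_i>0]\le\delta$ for every vertex $i$;*
3. *$\mathbb E\,D(\chi u)\le\delta D^+(u)$ for every $u$;*
4. *$\sum_{e\in\partial A}\mu_eu_{A(e)}^2\le D^+(u)$ for every $u$ and every outcome; and*
5. *$\mathbb E[\mathbf 1_{e\in\partial A}/\mu_e]\le\delta/c_e$ for every edge $e$.*

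Properties 2 and 3 concern potentials: two voltage profiles with the same averages can be blended across the cut. Properties 4 and 5 concern flows: if the two sides disagree about the tie-line flows but agree on $\omega$ linear combinations of them, the disagreement can be rerouted cheaply. The cut itself may contain many edges.

## 4 Spatial Reformulation

Let $H:=\lceil\log_2\Lambda\rceil+2$ and let $\delta$ be a sufficiently small constant multiple of $\varepsilon/H^2$. We discretize with mesh $\beta$. A quantity is *negligible* if it is at most $\beta\Lambda^{O(1)}$, where the exponent does not depend on $\beta$. The mesh is chosen last, as a sufficiently large fixed power of $1/\Lambda$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to a negligible additive term.

### 4.1 Regions

To *split* a graph along $(X,A)$, consider each edge end that lies in $X$, and each end $A(e)$ with $e\in\partial A$. Attach that end to a new vertex of degree one, which represents the same bus. Then delete $X$. The resulting components are the *children* of the graph.

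A *region tree* has the whole network as its root and is built by three rules:

- The root is split with $X$ equal to the $n_0$ exceptional buses.
- Any other region with at least two edges is split along an outcome of Theorem 1.
- Any other region with at most one edge is a leaf, and its set $X$ consists of all its vertices.

At the root and the leaves, we take $A=\emptyset$ and $\chi=0$, and the $Q_a$ are the point masses on $X$.

Every region below the root is planar. In a child produced by Theorem 1, either there is only one edge, or every edge meets a vertex that was not newly created. Those vertices all lie in $A$ or all lie in one component of $N-X-A$. The child thus has at most $m/2$ edges, and the tree has at most $H$ levels.

The vertex that represents bus $i$ at the root is its *principal vertex*. It descends to a unique region $N(i)$ in which it belongs to $X$. A terminal $(e,i)$ is *torn* in a region if $e\in\partial A$ and $A(e)\notin X$ is the principal vertex of $i$. The branches of all untorn terminals at $i$ belong to $N(i)$.

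### 4.2 Potentials

Potentials are decoded from the root downward, one coordinate at a time. Each region selects a *message* of integers $z_a$, one for each $Q_a$. Let $\psi$ minimize $D$ on the region, with ties broken by a fixed rule, subject to three conditions:

- every vertex lies in the interval of its bus;
- buses that were fixed earlier keep their values; and
- $\beta z_a\le\langle Q_a,\psi\rangle\le\beta(z_a+1)$ for all $a$.

Messages that make this convex quadratic program infeasible are not allowed. Every unfixed bus with a vertex in $X\cup A$ is then *fixed* at its value under $\psi$.

A bus is fixed by the time it first acquires a second vertex, and every bus is eventually fixed. The messages therefore define one potential $\xi$ on the original network, which satisfies all voltage limits.

### 4.3 Flows

Each branch selects, at its leaf, discretized controls and *nominal flows* $P_{ei},P_{ei'}$. The nominal flows lie on the $\beta$-grid and have magnitude $\Lambda^{O(1)}$. Let $S$ be the true flows under $\xi$ and these controls, and define

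$$\mathrm{err}_e:=\frac{|P_{ei}-S_{ei}|^2+|P_{ei'}-S_{ei'}|^2}{c_e}+\big\|(P_{ei}+P_{ei'})-(S_{ei}+S_{ei'})\big\|_1 .$$

For a torn terminal, region $N(i)$ selects a separate copy $\overline P_{ei}$ on the same grid. For an untorn terminal, $\overline P_{ei}:=P_{ei}$. For each coordinate, the disagreement in region $N$ is

$$b_N:=\sum_{(e,i)\text{ torn in }N}(\overline P_{ei}-P_{ei})\,\mathbf 1_{A(e)} .$$

If $N$ is split by Theorem 1, let $G_N$ be the matrix of its form $D^+$. The region is connected and some $Q_a$ is a point mass, so $G_N\succeq\Lambda^{-O(1)}I$.

### 4.4 The Decomposed Model

Each device selects a grid point and uses its best schedule with injections within $\beta$ of that point in every coordinate. Model (DEC) maximizes total utility over all the choices above, including the region tree, subject to

$$
\begin{aligned}
&s_i\approx\sum_{e\ni i}\overline P_{ei} &&\text{for every bus } i, &&\text{(DEC.a)}\\
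&M\langle Q_a,G_N^{-1}b_N\rangle\approx0 &&\text{for all } N,\ a,\text{ and coordinates}, &&\text{(DEC.b)}\\
&\sum_e\mathrm{err}_e+2H\sum_{(e,i)\text{ torn}}\frac{|P_{ei}|^2+|\overline P_{ei}|^2}{\mu_e}\lesssim\varepsilon E, && &&\text{(DEC.c)}\\
&|P_{eit}|\lesssim\bar s_e &&\text{for all } e,i,t. &&\text{(DEC.d)}
\end{aligned}
$$

Constraint (DEC.b) applies to the regions split by Theorem 1, and $\mu_e$ is taken from the region in which the terminal is torn. In the DC model, we also require $P_e:=P_{ei}=-P_{ei'}$ and $\|P\|^2\lesssim E$. The individual terms in each sum are rounded to multiples of $\beta$.

The exact copy constraints $\overline P=P$ have thus been replaced by $\omega$ equations per region and coordinate. The three propositions below remain valid if (DEC.d) is supplemented by polynomially many $\Lambda^{O(1)}$-Lipschitz inequalities, each on the flows of a single branch. We call all such constraints *branch limits*.

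Proposition 1 bounds the cost of solving the model. Proposition 2 repairs the disagreement between copies. Proposition 3 shows that the optimal value of the model is an upper bound on the true optimum.

**Proposition 1.** *Model (DEC) can be solved in deterministic time $\exp\big(O(T(L^{18}/\varepsilon^2+n_0L))\big)$.*

**Proposition 2.** *For every feasible solution of (DEC), there is a flow $g^\circ$ such that*

$$s_i\approx\sum_{e\ni i}P_{ei}+(\operatorname{div}g^\circ)_i\quad\text{for all }i,\qquad \|g^\circ\|^2+\sum_e\mathrm{err}_e\lesssim\varepsilon E .$$

**Proposition 3.** *Suppose that an AC or DC solution satisfies the device constraints, voltage and control bounds, branch equations, power balance, and branch limits, and has energy at most $E$. Then (DEC) has a feasible solution with at least the same utility.*

## 5 Approximation Guarantees

Theorem 2 gives the guarantee for the AC model. Only power balance and line limits are inexact; Brun et al. (2025) also treat these two as soft constraints.

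**Theorem 2.** *Under Assumption 1, a deterministic algorithm running in time $\exp\big(O(T(L^{18}/\varepsilon^2+n_0L))\big)$ either certifies that the AC model with budget $E$ is infeasible, or returns schedules, voltages, and controls such that:*

1. *The utility is at least $Z^{\mathrm{AC}}(E)$;*
2. *All device constraints, voltage limits, control bounds, and branch equations (1) hold;*
3. *The overloads satisfy $\sum_{e,i,t}\big([\,|S_{eit}|-\bar s_e]^+\big)^2/c_e\le\varepsilon E$; and*
4. *The power mismatch has the form*
$$s_i-\sum_{e\ni i}S_{ei}=(\operatorname{div}g)_i+w_i,\qquad\text{where}\quad\|g\|^2\le\varepsilon E\quad\text{and}\quad\sum_i\|w_i\|_1\le\varepsilon E .$$

The term $\operatorname{div}g$ only moves power between buses. Hence the solution can create or destroy at most $\varepsilon E$ units of power in total, which is a fraction of the loss scale rather than of the load.

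In the DC model, the rerouting can be absorbed into the physical flows. Theorem 3 therefore concerns the true flows of the returned schedule.

**Theorem 3.** *Under Assumption 1, a deterministic algorithm running in time $\exp\big(O(T(\kappa^2L^{18}/\varepsilon^2+n_0L))\big)$ either certifies that the DC model with budget $E$ is infeasible, or returns device-feasible schedules such that:*

1. *The utility is at least $Z^{\mathrm{DC}}(E)$;*
2. *$|\sum_is_i|\le1/\Lambda$ and $\|f(s)\|^2\le(1+\sqrt\varepsilon)^2E$; and*
3. *In the base case and for every $k\in\mathcal K$, respectively,*
$$\sum_{e,t}\frac{\big([\,|f_{et}(s)|-\bar s_e]^+\big)^2}{c_e}\le\varepsilon E,\qquad\sum_{e\ne k,\,t}\frac{\big([\,|f^k_{et}(s)|-\bar s^{\,\mathrm{ctg}}_e]^+\big)^2}{c_e}\le\varepsilon E .$$

When all lines have the same resistance-to-reactance ratio, $\|f(s)\|^2$ is proportional to the usual quadratic estimate of real losses. Corollary 1 prices this quantity and removes the budget.

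**Corollary 1.** *Consider the DC model under Assumption 1, with nonnegative device costs and no budget, line limits, or contingencies. Suppose that the minimum of device cost plus $\|f(s)\|^2$ over balanced schedules is $\mathrm{OPT}\ge1/\Lambda$. In time $\exp\big(O(T(L^{18}/\varepsilon^4+n_0L))\big)$, one can find schedules with $|\sum_is_i|\le1/\Lambda$ and objective at most $(1+\varepsilon)\mathrm{OPT}$.*

These running times are quasi-polynomial whenever the data are polynomially bounded and $T$, $1/\varepsilon$, $n_0$, and $\kappa$ are polylogarithmic.

## 6 Limits of the Guarantees

Proposition 4 explains why the overloads are measured in aggregate and why a topological assumption is needed.

**Proposition 4.** *Consider the DC model with $T=1$ and no contingencies.*

1. *Fix $C\ge1$. On planar networks with unit susceptances, it is NP-hard to distinguish feasible instances from instances in which every schedule with imbalance at most $1/100$ loads some line above $C$ times its rating.*
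2. *For some fixed $\varepsilon>0$, achieving the guarantee of Corollary 1 on general networks is NP-hard.*

Neither task has a quasi-polynomial algorithm unless every problem in NP has one.

## 7 Conclusion

We have shown that regions of a planar power network with polynomially bounded data interact through polylogarithmically many quantities, up to a small relative error in energy. For a fixed horizon, this permits a global search over commitments and AC states in quasi-polynomial time. It remains open whether polynomial time is possible for fixed $T$ and $\varepsilon$, and how far the exponent in Theorem 1 can be reduced.

## Appendix

Section A.1 gives two technical lemmas, and Section A.2 proves the results. In computations, square roots and elementary functions are replaced by rational approximations, and edge lengths are rounded up to polynomially many bits. The estimates below have room for these errors.

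### A.1 Technical Lemmas

Lemma A.1 is the only place where planarity is used.

**Lemma A.1** (Demaine et al. 2005; see also Cohen-Addad et al. 2023, Lemma 2.1). *If every vertex of a planar graph is within $h\ge1$ edges of a set $Y$, then the graph has treewidth $O(h\sqrt{|Y|})$.*

A tree decomposition of this order can be found in polynomial time (Seymour and Thomas 1994). For any nonnegative vertex weights, removing a constant number of its bags leaves components with at most a quarter of the total weight each.

Now let $N$ be as in Section 3, with $n$ vertices. Write $D(u;J):=\sum_{e\in J}c_e(\nabla_eu)^2$ and

$$I_u(\eta):=\sum_{e=ii'}c_e(\nabla_e\eta)^2\,\frac{u_i^2+u_{i'}^2}{2}.$$

Lemma A.2 constructs one separating cutoff function that satisfies a Hardy-type inequality on a light set of edges.

**Lemma A.2.** *Let $q\le\Lambda^{O(1)}$ be a positive integer, and let $w_e\ge1$ be edge weights with total $w(N)\le3m$. In time $\Lambda^{O(1)}$, one can find a vertex set $X'$, probability vectors $Q_a$, a $[0,1]$-valued function $\eta$, and an edge set $J$ containing every edge that meets $\{\eta>0\}$, such that:*

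1. *$|X'|$ and the number of vectors $Q_a$ are $O(L^4q)$, and $w(J)\le w(N)/q$;*
2. *The set $\{\eta>0\}$ and every component of $N-X'-\{\eta=1\}$ are small; and*
3. *$I_u(\eta)\le O(L^3)\,D(u;J)+M\sum_a\langle Q_a,u\rangle^2$ for all $u$, where $1\le M\le\Lambda^{O(1)}$ depends only on $n$ and $\Lambda$.*

*Proof.* We maintain edge lengths $\rho$ and build a candidate from them. If the candidate fails, the function that witnesses the failure tells us how to lengthen the edges so that a potential decreases.

**Step 1: the potential.** Let $\gamma:=1/(8(3+\ln2n))$. Let $\mathcal R$ be the set of powers of two in $[2\gamma,12\gamma\Lambda^3]$, and put $K:=|\mathcal R|\ln n=O(L^2)$. Let $d$ be the shortest-path metric of $\rho$, with closed balls $B(i,r)$. Define

$$\nu_i:=\sum_{e\ni i}c_e\rho_e^2,\qquad Z_r(i):=\sum_y\exp(-d(i,y)/r),\qquad\pi_r(i,y):=\frac{\exp(-d(i,y)/r)}{Z_r(i)},$$

$$\Psi(\rho):=\sum_i\nu_i\Big(K+\sum_{r\in\mathcal R}\ln Z_r(i)\Big).$$

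Since $1\le Z_r(i)\le n$, we have $K\nu(N)\le\Psi\le2K\nu(N)$.

Start from $\rho_e=\sqrt{\Lambda w_e/c_e}\ge1$. The lengths will only increase, and $\Psi$ will only decrease. Hence, at all times,

$$c_e\rho_e^2\ge\Lambda w_e\qquad\text{and}\qquad\nu(N)\le4\Lambda w(N)\le12\Lambda^2. \tag{A.1}$$

In particular, all distances are at most $3\Lambda^3$.

**Step 2: a net.** Let $\lambda_i:=\nu_i/\nu(N)+\deg(i)/(2m)$, a measure of total mass $2$. Fix $\alpha\in(0,1)$, to be chosen below. Let $r^\circ(i)$ be the least radius with $\lambda(B(i,r^\circ(i)))\ge\alpha$.

Scan the vertices in order of increasing $r^\circ$. Add $i$ to a set $Y$ if $B(i,r^\circ(i))$ is disjoint from the balls already chosen. Then $|Y|\le2/\alpha$, and $R(i):=d(i,Y)\le2r^\circ(i)$ for every $i$. Therefore

$$\lambda(B(i,r))<\alpha\qquad\text{whenever } r<R(i)/2. \tag{A.2}$$

**Step 3: the candidate.** Take a shortest-path forest rooted at $Y$. Divide the vertices outside $Y$ into layers $(1+\gamma)^l\le R<(1+\gamma)^{l+1}$, $l\ge0$. There are $O(L^2)$ layers. A *cell* is a vertex of $Y$ or a component of the forest within one layer.

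Contract each cell. The contracted graph is planar, and following the forest reaches $Y$ within $O(L^2)$ edges. By Lemma A.1, we can select $O(L^2/\sqrt\alpha)$ cells whose removal leaves only small components of $N$. Let $X'$ consist of the selected vertices of $Y$, and index the other selected cells by $a$.

Let $x_a$ be the vertex of cell $a$ closest to its root. Let $r_a\in\mathcal R$ satisfy $2\gamma R(x_a)\le r_a<4\gamma R(x_a)$. Every vertex $i$ of the cell has $d(i,x_a)=R(i)-R(x_a)\le r_a/2$. Define

$$\eta_i:=\max_a\ \min\big\{1,\,[2-2d(i,x_a)/r_a]^+\big\},\qquad B_a:=B\big(x_a,\,(3+\ln2n)r_a\big),$$

with $\eta=0$ if there is no such cell. Let $J$ consist of the edges that meet $\bigcup_aB_a$. Then $\eta=1$ on the cells indexed by $a$, and $\{\eta>0\}\subseteq\bigcup_aB_a$.

The radius of $B_a$ is less than $R(x_a)/2$. By (A.2), $\lambda(\bigcup_aB_a)=O(L^2\sqrt\alpha)$. Choose $\alpha=\Theta(L^{-4}q^{-2})$ so that this mass is at most $1/(4q)$. Then $\bigcup_aB_a$ is small, and (A.1) gives

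$$\Lambda w(J)\le\nu\Big(\bigcup_aB_a\Big)\le\frac{\nu(N)}{4q}\le\frac{\Lambda w(N)}{q}.$$

Thus every candidate satisfies properties 1 and 2.

Let $Q_a$ be the distribution $\pi_{r_a}(x_a,\cdot)$ conditioned on $B(x_a,r_a\ln2n)$. This ball has probability at least $1/2$. For each $i$ with $\eta_i>0$, let $a(i)$ attain the maximum in the definition of $\eta_i$, and put $r(i):=r_{a(i)}$. Since $d(i,x_{a(i)})<r(i)$, the triangle inequality gives

$$Q_{a(i)}(y)\le2\exp(2)\,\pi_{r(i)}(i,y)\le16\,\pi_{r(i)}(i,y). \tag{A.3}$$

We accept the candidate if

$$\Phi(u):=\sum_{i:\,\eta_i>0}\frac{\nu_i}{r(i)^2}\big(u_i-\langle Q_{a(i)},u\rangle\big)^2\ \le\ \frac{52K}{\gamma}\,D(u;J)\qquad\text{for all }u. \tag{A.4}$$

This is a test of positive semidefiniteness, and it produces a violating $u$ when it fails.

**Step 4: a failure decreases the potential.** Suppose that $u$ violates (A.4). If $D(u;J)=0$, then $u$ is constant on each $B_a$ and $\Phi(u)=0$. Hence $D(u;J)>0$. Set $\sigma_e:=(\nabla_eu)^2/\rho_e$ for $e\in J$ and $\sigma_e:=0$ otherwise, and scale $u$ so that $\sum_e\sigma_e=\gamma$.

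Let $\rho':=\rho+\sigma$, and mark the associated quantities with primes. Then $0\le d'-d\le\gamma$. Since $\sigma\le\rho$,

$$\nu'(N)-\nu(N)\le6\sum_ec_e\rho_e\sigma_e=6D(u;J). \tag{A.5}$$

Fix $i$ with $\eta_i>0$, and write $a=a(i)$ and $r=r(i)$. For $y$ in the support of $Q_a$, let $\mathcal P$ be a $\rho'$-shortest path from $i$ to $y$. Then

$$\rho(\mathcal P)\le d(i,y)+\gamma\le(2+\ln2n)\,r\le r/(8\gamma).$$

The path therefore stays in $B_a$, and all its edges lie in $J$. Moreover, $\sigma(\mathcal P)=d'(i,y)-\rho(\mathcal P)\le(d'-d)(i,y)$. By the Cauchy–Schwarz inequality,

$$(u_i-u_y)^2\le\rho(\mathcal P)\,\sigma(\mathcal P)\le\frac{r}{8\gamma}(d'-d)(i,y).$$

Put $\Gamma_i:=\sum_y\pi_r(i,y)\,(d'-d)(i,y)/r$. Jensen's inequality and (A.3) yield $(u_i-\langle Q_a,u\rangle)^2\le2r^2\Gamma_i/\gamma$. Summing over $i$ with $\eta_i>0$,

$$\Phi(u)\le\frac2\gamma\sum_i\nu_i\Gamma_i. \tag{A.6}$$

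Next, $(d'-d)/r\in[0,1]$, and $\exp(-x)\le1-x/2$ on this interval. Thus

$$\ln Z'_r(i)-\ln Z_r(i)=\ln\sum_y\pi_r(i,y)\exp\big(-(d'-d)(i,y)/r\big)\le-\Gamma_i/2 .$$

None of the other terms $Z_r(i)$ increases. Combining this with (A.5), (A.6), and the failure of (A.4), we obtain

$$\Psi(\rho')-\Psi(\rho)\le12K\,D(u;J)-\frac\gamma4\Phi(u)\le-K\,D(u;J)\le-\frac{K\gamma}{\Lambda}.$$

The last inequality uses $D(u;J)=\sum_ec_e\rho_e\sigma_e\ge\gamma/\Lambda$. We replace $\rho$ by $\rho'$ and return to Step 2. Since $0\le\Psi\le\Lambda^{O(1)}$, a candidate is accepted after $\Lambda^{O(1)}$ iterations.

**Step 5: property 3.** Consider an edge $e=ii'$ with $\eta_i>\eta_{i'}$. It lies in $J$ and satisfies $|\nabla_e\eta|\le\min\{1,2\rho_e/r(i)\}$. Also, $u_i^2+u_{i'}^2\le3u_i^2+2(\nabla_eu)^2$. Hence

$$I_u(\eta)\le6\sum_{i:\,\eta_i>0}\frac{\nu_iu_i^2}{r(i)^2}+D(u;J)\le12\,\Phi(u)+D(u;J)+\frac{36\Lambda^2}{\gamma^2}\sum_a\langle Q_a,u\rangle^2,$$

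where we used (A.1) and $r(i)\ge2\gamma$. Property 3 follows from (A.4), with $M:=36\Lambda^2/\gamma^2$. ∎

### A.2 Proofs of Results

#### Proof of Theorem 1

Let $q$ be an integer equal to a sufficiently large constant multiple of $L^4/\delta$. Starting from $w\equiv1$, apply Lemma A.2 in rounds $j=1,\dots,q$, and double the weights on $J_j$ after round $j$. The total weight stays below $m(1+1/q)^q\le3m$. Each edge therefore lies in at most $\log_2(3m)=O(L)$ of the sets $J_j$.

Let $X$ be the union of the sets $X'_j$ and one arbitrary vertex. List the vectors $Q_a$ from all rounds, followed by the point masses on $X$. Then $\omega=O(L^4q^2)=O(L^{12}/\delta^2)$. Define

$$D_j(u):=D(u;J_j)+M\sum_{a\text{ from round }j}\langle Q_a,u\rangle^2 .$$

We have $D_j\le D^+$ and $\sum_jD_j\le O(L)D^+$.

Choose $j$ uniformly at random. Let $\zeta$ equal $\eta_j$ where $\eta_j\in\{0,1\}$, and let $\zeta$ be harmonic at all other vertices. By the maximum principle, $0\le\zeta\le1$. Choose $z$ uniformly in $[1/2,1)$ and set

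$$A:=\{\zeta>z\},\qquad\chi:=\min\{1,2\zeta\},\qquad\mu_e:=c_e|\nabla_e\zeta|/K',$$

where $K'=O(L^3)$ is chosen below. There are at most $q(n+1)$ outcomes.

Property 1 holds because $\{\eta_j=1\}\subseteq A\subseteq\{\eta_j>0\}$. If $\chi_i>0$, then every edge at $i$ lies in $J_j$. This has probability $O(L/q)$, which proves property 2.

Let $g$ be any $[0,1]$-valued function that agrees with $\eta_j$ where $\eta_j\in\{0,1\}$. The function $(\zeta-g)u^2$ vanishes wherever $\zeta$ is not required to be harmonic, so

$$\sum_ec_e\,\nabla_e\zeta\ \nabla_e\big((\zeta-g)u^2\big)=0 .$$

Let a bar denote the average over the two ends of an edge. We use the product rule $\nabla(xy)=\bar x\nabla y+\bar y\nabla x$, the bounds $|\zeta-g|\le1$ and $|\nabla(u^2)|\le2(\overline{u^2})^{1/2}|\nabla u|$, and the fact that $\nabla\zeta$ vanishes outside $J_j$. Together with the Cauchy–Schwarz inequality, these give

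$$\Big|I_u(\zeta)-\sum_ec_e\,\nabla_e\zeta\,\nabla_eg\ \overline{u^2}\Big|\le2\sqrt{I_u(\zeta)\,D(u;J_j)}. \tag{A.7}$$

Taking $g=\eta_j$ in (A.7) yields $\sqrt{I_u(\zeta)}\le\sqrt{I_u(\eta_j)}+2\sqrt{D(u;J_j)}$. By Lemma A.2, $I_u(\zeta)\le O(L^3)D_j(u)$. The product rule then gives

$$D(\chi u)\le8I_u(\zeta)+2D(u;J_j)\le O(L^3)D_j(u).$$

Averaging over $j$ gives $\mathbb E\,D(\chi u)\le O(L^4/q)D^+(u)$, which proves property 3.

Taking $g=\mathbf 1_A$ in (A.7) yields $\sum_{e\in\partial A}c_e|\nabla_e\zeta|\,\overline{u^2}\le O(L^3)D^+(u)$. Since $u_{A(e)}^2\le2\overline{u^2}$, property 4 holds for a suitable $K'=O(L^3)$.

Finally, given $j$, edge $e$ lies in $\partial A$ with probability at most $2|\nabla_e\zeta|$, which is zero unless $e\in J_j$. Hence $\mathbb E[\mathbf 1_{e\in\partial A}/\mu_e]\le O(L/q)\cdot2K'/c_e\le\delta/c_e$. ∎

#### Proof of Proposition 1

Assign (DEC.a) to region $N(i)$, assign (DEC.b) to region $N$, and assign the global constraints to the root. Each constraint is a sum of terms selected in the subtree of its region. Branch limits are checked at the leaves. The potentials needed in a region depend only on the choices made on its path to the root.

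A region below the root has $O(T\omega)$ constraints, and the root has $O(Tn_0+1)$. Every partial sum takes $\Lambda^{O(1)}$ values. For (DEC.c), this holds because the terms are nonnegative, so sums above the budget can be discarded.

We proceed recursively. Given the splits and messages of all ancestors of a region, we tabulate the best utility in its subtree for each vector of contributions to the ancestors' constraints. To do so, we try each split and each message for the region. We then merge the tables of its children, and the choices of its devices, copies, and branch, one at a time, while also tracking the region's own constraints. Entries that violate these constraints are discarded.

Each device, copy, or branch has $\Lambda^{O(T)}$ choices, and a device choice requires $2^T$ linear programs. The table sizes and the number of recursive calls are both $\Lambda^{O(T(H\omega+n_0))}$. The result follows from $H=O(L)$ and $\omega=O(L^{16}/\varepsilon^2)$. ∎

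#### Proof of Proposition 2

Fix a coordinate and a region $N$ split by Theorem 1. Let $u:=G_N^{-1}b_N$, and let $V_N:=\sum(\overline P_{ei}-P_{ei})^2/\mu_e$, summed over the terminals torn in $N$. By the Cauchy–Schwarz inequality and property 4,

$$D^+(u)=\langle b_N,u\rangle\le\sqrt{V_N\,D^+(u)},\qquad\text{so}\qquad D(u)\le V_N .$$

Let $g_N$ be the flow $c_e\nabla_eu$ on the edges of $N$. The equation $G_Nu=b_N$ reads

$$b_N=\operatorname{div}g_N+\sum_aM\langle Q_a,u\rangle Q_a,$$

and the last sum is negligible by (DEC.b).

Now identify vertices that represent the same bus, and set $g^\circ:=\sum_Ng_N$. By (DEC.a),

$$s_i-\sum_{e\ni i}P_{ei}\approx\sum_N(b_N)_i\approx(\operatorname{div}g^\circ)_i .$$

Each branch lies in at most $H$ regions, so the energy of $g^\circ$ in this coordinate is at most $H\sum_NV_N$. Summing over coordinates and applying (DEC.c) completes the proof. ∎

#### Proof of Proposition 3

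Let the given solution have potentials $\xi^*$. Round its injections, controls, and flows to the grid, and set $\overline P=P$. The utility does not decrease. Every constraint except (DEC.c) then holds for every region tree. We draw the tree at random, sampling each split independently from Theorem 1. We construct messages for which (DEC.c) holds in expectation.

**Messages.** Fix a coordinate, and let $x^{(0)}$ be that coordinate of $\xi^*$. We update it level by level, keeping it within the bus intervals and equal to the decoded values at fixed buses. In a region at level $l$, choose

$$z_a:=\lfloor\langle Q_a,x^{(l)}\rangle/\beta\rfloor .$$

Then $x^{(l)}$ is feasible for the program that defines $\psi$. On this region, $u:=\psi-x^{(l)}$ therefore satisfies

$$D(u)\le4D(x^{(l)}),\qquad|\langle Q_a,u\rangle|\le\beta,\qquad u=0\ \text{at buses fixed earlier}.$$

In particular, $|u|\le\beta$ on $X$. Set $x^{(l+1)}:=\psi$ on $X$ and $x^{(l+1)}:=x^{(l)}+\chi u$ elsewhere.

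Only unfixed buses change, and each of them has a single vertex. Thus $x^{(l+1)}$ is well defined on the buses. It stays within the intervals by convexity, and it equals $\psi$ on $X\cup A$. After the last level, it is the decoded potential $\xi$.

**Change in energy.** Given the region and the earlier levels, $u$ does not depend on the region's random outcome. Property 3 gives $\mathbb E\,D(\chi u)\lesssim4\delta D(x^{(l)})$ on the region. The additional change on $X$ is at most $\beta$ per vertex.

The regions on one level are edge-disjoint. Write $\langle\!\langle x\rangle\!\rangle:=(\mathbb E\,D(x))^{1/2}$, with $D$ taken over the whole network. Since the additive errors under the square root are $\beta^2\Lambda^{O(1)}$,

$$\langle\!\langle x^{(l+1)}-x^{(l)}\rangle\!\rangle\lesssim2\sqrt\delta\,\langle\!\langle x^{(l)}\rangle\!\rangle .$$

We have $2H\sqrt\delta\le1$, so $(1+2\sqrt\delta)^H-1\le4H\sqrt\delta$. The triangle inequality and a sum over coordinates now give

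$$\mathbb E\sum_ec_e|\nabla_e(\xi-\xi^*)|^2\lesssim16H^2\delta E. \tag{A.8}$$

**Branch errors.** Call a bus *touched* if, at some level, it is unfixed and has $\chi>0$. By property 2, this has probability at most $H\delta$. An untouched bus moves by at most $\beta$ in each coordinate. The branch equations are $\Lambda^{O(1)}$-Lipschitz, so $\mathrm{err}_e$ is negligible when neither end of $e$ is touched.

For any other branch, apply (2) to both $\xi^*$ and $\xi$. This gives

$$\mathrm{err}_e\lesssim O\big(\mathcal E_e(\xi^*)+c_e|\nabla_e(\xi-\xi^*)|^2\big).$$

With (A.8), we obtain $\mathbb E\sum_e\mathrm{err}_e\lesssim O(H^2\delta)E$.

**Torn terminals.** The nominal flows are deterministic, and each branch lies in at most one region per level. By property 5 and (2), the second sum in (DEC.c), including its factor $2H$, has expectation at most

$$4H^2\delta\sum_{e,i}|P_{ei}|^2/c_e\lesssim O(H^2\delta)E .$$

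By the choice of $\delta$, the left side of (DEC.c) has expectation at most $\varepsilon E$. Some region tree therefore satisfies it. ∎

#### Proof of Theorem 2

Solve (DEC) with accuracy $\varepsilon/3$. By Proposition 3, infeasibility of (DEC) certifies infeasibility of the AC model, and otherwise property 1 holds. Property 2 holds by construction.

By (DEC.d), $[\,|S_{eit}|-\bar s_e]^+\lesssim|S_{eit}-P_{eit}|$. Property 3 thus follows from Proposition 2.

For each branch $e$ from $i$ to $i'$, set $g_e:=g_e^\circ+P_{ei}-S_{ei}$. Add the vector $(P_{ei}+P_{ei'})-(S_{ei}+S_{ei'})$ to $w_{i'}$, and also include in $w$ the negligible remainder from Proposition 2. The identity in property 4 then holds, with $\|g\|^2\lesssim2\varepsilon E/3$ and $\sum_i\|w_i\|_1\lesssim\varepsilon E/3$. ∎

#### Proof of Theorem 3

Let $\varepsilon':=\varepsilon/(16\kappa)$. If the model is feasible, let $f^*$ be the flow of an optimal solution. The set

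$$\mathcal K_0:=\{k\in\mathcal K:\ |f_k^*|^2/c_k>\varepsilon'E\}$$

has at most $1/\varepsilon'$ elements. We enumerate all candidates for $\mathcal K_0$ and for the grid roundings $\varphi_k$ of $f_k^*$, $k\in\mathcal K_0$. There are $\Lambda^{O(T/\varepsilon')}$ guesses. For each guess, we add the branch limits

$$
\begin{aligned}
&\|P_k-\varphi_k\|_\infty\le\beta &&(k\in\mathcal K_0),\\
&|P_{et}+F^k_e\varphi_{kt}|\le\bar s^{\,\mathrm{ctg}}_e+\beta &&(k\in\mathcal K_0,\ e\ne k),\\
&|P_k|^2/c_k\le\varepsilon'E &&(k\in\mathcal K\setminus\mathcal K_0).
\end{aligned}
$$

We solve (DEC) with accuracy $\varepsilon'$ for each guess and return the solution of highest utility. For the correct guess, $f^*$ satisfies these limits. Proposition 3 thus gives property 1 and the infeasibility certificate.

The nominal flows are lossless, so Proposition 2 gives $s\approx\operatorname{div}(P+g^\circ)$ and hence $\sum_is_i\approx0$. Let $\Pi$ be the orthogonal projection, in the norm $\|\cdot\|$, onto flows of the form $c\nabla\xi$. By Thomson's principle, $f(s)\approx\Pi(P+g^\circ)$. Since $\Pi S=S$,

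$$f(s)-P\approx\Pi g^\circ-(I-\Pi)(P-S).$$

The two terms are orthogonal, so $\|f(s)-P\|\lesssim\sqrt{\varepsilon'E}$. Together with $\|P\|^2\lesssim E$ and (DEC.d), this proves property 2 and the base-case bound.

Now fix $k\in\mathcal K$. Compare $f^k(s)$ with $P+F^k\varphi_k$ if $k\in\mathcal K_0$, and with $P$ otherwise. In both cases, the comparison flow satisfies the emergency ratings up to a negligible term. Using $\|F^k\|^2\le\kappa/c_k$, the distance between the two flows on the surviving branches is, up to a negligible term, at most

$$(1+2\sqrt\kappa)\sqrt{\varepsilon'E}\le\tfrac34\sqrt{\varepsilon E}.$$

This proves property 3. ∎

#### Proof of Corollary 1

Take utility to be negative cost, and take ratings so large that they never bind. Every schedule has energy $\Lambda^{O(1)}$. Apply Theorem 3 with accuracy $\varepsilon^2$ to each budget $E=(1+\varepsilon)^l\varepsilon/\Lambda$, $l\ge0$, up to this bound, replacing $\Lambda$ by a fixed power. Keep the best output.

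Let an optimal solution have energy $E^*$. One budget satisfies $E^*\le E\le(1+\varepsilon)E^*+\varepsilon/\Lambda$. Its output has no larger device cost and has energy at most $(1+\varepsilon)^2E$. The objective is thus at most $(1+O(\varepsilon))\mathrm{OPT}$, and rescaling $\varepsilon$ proves the claim. ∎

#### Proof of Proposition 4

**Part 1.** We reduce from planar 3-coloring (Garey et al. 1976). Extend the given graph, with $n\ge3$ vertices, to a plane triangulation. Each vertex becomes a bus with injection anywhere in $[-2n,2n]$.

Subdivide each edge $xy$ by a bus $o$. Its injection $s_o$ lies in $\{\pm1,\pm2\}$ if the edge is original, and in $\{0,\pm1,\pm2\}$ if it was added. Both sets are realized by a fixed load and at most four on/off units. Line $xo$ has rating $2$, and line $oy$ has rating $1/(10C)$.

Given a proper coloring $\theta$ with values in $\{0,1,2\}$, set $\theta_o=\theta_y$ and $s_o=\theta_y-\theta_x$. The vertex buses absorb the resulting flows, so the instance is feasible.

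Conversely, suppose that a schedule has imbalance at most $1/100$ and loads no line above $C$ times its rating. Then $|\theta_o-\theta_y|\le1/10$, and balance at $o$ gives

$$|\theta_y-\theta_x-s_o|\le1/5+1/100<1/3 .$$

The signed sum of the integers $s_o$ around any triangular face is smaller than $1$ in magnitude, so it is zero. Hence the $s_o$ are the differences of an integer function on the vertices. Modulo $3$, this function is a proper coloring of the original graph.

**Part 2.** Maximum cut is APX-hard on cubic graphs (Alimonti and Kann 2000). Take a cubic graph with $n$ vertices and Laplacian $\mathcal L$, and give its edges a small constant susceptance $\sigma$. Join every vertex to a hub by a line of susceptance $1$. Each vertex injects $\pm1$, the hub injects any amount in $[-n,n]$, and all costs are zero.

A sign vector $s$ has energy $s^{\mathsf T}(I+\sigma\mathcal L)^{-1}s\le n$. Since $0\preceq\mathcal L\preceq6I$, this energy exceeds $n-4\sigma\,\mathrm{cut}(s)$ by an amount between $0$ and $36\sigma^2n$. An imbalance of at most $1/\Lambda$ changes it by $O(1)$.

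A $(1+\sigma^2)$-approximation therefore yields a cut within $10\sigma n+O(1/\sigma)$ of the maximum, which is at least $3n/4$. For sufficiently small fixed $\sigma$, finding such a cut is NP-hard. ∎
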